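\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}_\alpha}
\newcommand{\lp}{L^2(\mathbb{P})}
\newcommand{\id}{\mathfrak{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Nystr\"om Landmarks and Random Features Multiply:\\ Optimal Hybrid Approximation for Kernel PCA and Regression}
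\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nystr\"om method and random features are usually analyzed as competitors. With $p$ plainly sampled basis functions, each approximates the unit ball of a reproducing kernel Hilbert space to a worst-case squared error of order $1/p$, however fast the eigenvalues decay. We show that when the two bases are concatenated, their sizes multiply. For every kernel with bounded features and every distribution, $m$ uniform landmarks and $r$ random features approximate the space at least as accurately, up to a constant, as the statistical rate of kernel regression with $mr$ observations. We give explicit estimators that realize this gain without leverage scores, adaptive sampling or an incoherence assumption. In regression, $O(\sqrt n\log n)$ basis functions attain the fast minimax rates, for which either method alone can need nearly $n$. In kernel PCA, we determine the number of basis functions needed for the optimal $L^2$ reconstruction error, and it is polynomially smaller than for either method alone. Under polynomial eigenvalue decay, our lower bounds match up to logarithmic factors.
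\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA) \citep{SSM98} describes a random variable $X\sim\Pb$ through the $\ell$ leading eigenfunctions of the covariance operator of a kernel $k$. Like kernel ridge regression, its empirical version uses the whole $n\times n$ Gram matrix. Two sampling schemes are commonly used to avoid this. The Nystr\"om method \citep{WS01} works with the functions $k(\cdot,Z_1),\ldots,k(\cdot,Z_m)$, where the landmarks $Z_i$ are random data points. The random feature method \citep{RR07} writes $k(x,y)=\int\varphi(x,\omega)\varphi(y,\omega)\,d\Lambda(\omega)$ and works with $\varphi(\cdot,\omega_1),\ldots,\varphi(\cdot,\omega_r)$, where $\omega_j\sim\Lambda$. In both cases the cost is governed by the number of basis functions.

\citet{SS21} compare the two schemes for KPCA by placing them in the common space $\lp$. If the eigenvalues decay as $i^{-\alpha}$, they obtain the optimal reconstruction error from about $\ell^\alpha$ landmarks, against $\ell^{2\alpha-1}$ random features, and conclude in favor of Nystr\"om. Once both bases lie in one space, however, we can also ask what their union achieves.

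Each scheme has a blind spot. The landmarks miss regions of $\Pb$-probability below $1/m$, and the features miss sets of $\Lambda$-probability below $1/r$. A component of $\varphi$ confined to both sets has eigenvalue at most $1/(mr)$. This suggests that the union could be far better than its parts. A general kernel does not split into such components, and sampling can also fail for lack of dimensions. We nevertheless prove that a product law holds for every bounded feature map, and we find its sharp form.

\subsection{Contributions}

Let $\N(t)$ denote the effective dimension, and let $t_q$ solve $\N(t)=qt$. Thus $t_n$ is the usual rate of kernel ridge regression with $n$ observations.

\smallskip\noindent\emph{(i)} In Section~\ref{sec:approx}, we show that the span of $m$ landmarks and $r$ features approximates each function in the unit ball of the RKHS with mean squared error at most $32\,t_{(m+1)(r+1)}$. Under polynomial decay we find the exact worst-case order for all $m$ and $r$. We also identify an explicit feature map that realizes the gain. It consists of the random features together with the \emph{error} of the random feature kernel at the landmarks.

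\smallskip\noindent\emph{(ii)} In Section~\ref{sec:pca}, we analyze a hybrid KPCA under the $\lp$ reconstruction error of \citet{SS21}. It needs polynomially fewer basis functions than Nystr\"om KPCA for every $\alpha>1$. The optimal exponent changes form at $\alpha=2$.

\smallskip\noindent\emph{(iii)} In Section~\ref{sec:reg}, we show that $O(\sqrt n\log n)$ basis functions give the minimax regression rate for every $\alpha>1$ and every source exponent $s\in[\frac12,1]$. For either scheme alone, when $s=\frac12$, this many guarantee only the slow rate $n^{-1/2}$, up to a logarithm.

\smallskip
The table lists the numbers of basis functions sufficient for the optimal rates, omitting logarithms. We prove that those in the last two columns are also necessary.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
 & Random features & Nystr\"om & Hybrid\\
\hline
KPCA, $1<\alpha\le2$ & $\ell^{2\alpha-1}$ & $\ell^{\alpha}$ & $\ell^{(\alpha+1)/2}$\\
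KPCA, $\alpha\ge2$ & $\ell^{2\alpha-1}$ & $\ell^{\alpha}$ & $\ell^{\alpha(2\alpha-1)/(3\alpha-2)}$\\
Regression, $s=\frac12$ & $n^{\frac{\alpha}{\alpha+1}}$ & $n^{\frac{\alpha}{\alpha+1}}$ & $\sqrt n$\\
Regression, $\frac12\le s\le1$ & $n^{\frac{\alpha+2s-1}{2s\alpha+1}}$ & $n^{\frac{\alpha}{2s\alpha+1}}$ & $n^{\frac{\alpha+1}{4s\alpha+2}}$\\
\hline
\end{tabular}
\end{center}

\subsection{Related Work}

The earlier KPCA bounds in the table are due to \citet{SS22} and \citet{SS21}; see also \citet{SSRR20}. The regression bounds are due to \citet{RR17} and \citet{RCR15}. \citet{YLMJZ12} also compare the two schemes. Known improvements follow two routes. The first assumes that the largest leverage score is small \citep{B13,RR17,WW26}. The second samples according to estimated leverage scores \citep{AM15,B17,A17,MM17,RCCR18}. Leverage score sampling needs only about $\N(t)$ basis functions for accuracy $t$, which is fewer than we use. Our results concern plain sampling, in which nothing is estimated before the basis is drawn. We return to this comparison in Section~\ref{sec:disc}.

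The two bases have been combined before. The closest work we know is that of \citet{W20}, who sample Gaussian process posteriors by adding a kernel-basis update to a random feature prior. We are not aware of an earlier product law for the approximation power of the combined space. The hybrid random features of \citet{C22} mix several random feature estimators and are a different construction.

Our proofs borrow three ideas. Combining two one-variable approximations so that their remainders multiply is the blending method of \citet{G71}. Treating a remainder with a fresh batch of samples is the golfing scheme of \citet{G11}. Using one randomization to make uniform sampling effective goes back at least to \citet{AC09}.

\section{Definitions and Notation}

Unless another space is indicated, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $\lp$. We write $(f\otimes g)h=\langle g,h\rangle f$, abbreviate $A+tI$ to $A+t$, and use $\preceq$ for the order on self-adjoint operators. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and
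\[
\tau_j(A)=\sum_{i>j}\sigma_i(A),\qquad \G(A)=\log\det(I+A)\quad(A\succeq0).
\]
For a kernel $h$ we put $h_x=h(\cdot,x)$. The map $\clip$ truncates to $[-1,1]$, and $[n]=\{1,\ldots,n\}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ unless stated otherwise.

\section{Hybrid Approximation and its Estimators}

\begin{assumption}\label{as}
$(\X,\Pb)$ and $(\Omega,\Lambda)$ are probability spaces with countably generated $\sigma$-algebras, $\varphi:\X\times\Omega\to[-1,1]$ is measurable, and $k(x,y)=\int\varphi(x,\omega)\varphi(y,\omega)\,d\Lambda(\omega)$.
\end{assumption}

This assumption is in force throughout. After rescaling, it covers every continuous translation-invariant kernel on $\R^d$ with its Fourier features. Let $\Hk$ be the RKHS of $k$ and let $\varphi_\omega=\varphi(\cdot,\omega)$. The integral operator of $k$ on $\lp$ is
\[
L=\int\varphi_\omega\otimes\varphi_\omega\,d\Lambda(\omega).
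\]
We assume $L\ne0$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to at most one. The unit ball of $\Hk$, viewed in $\lp$, is $\{L^{1/2}g:\|g\|\le1\}$. Put $\N(t)=\tr L(L+t)^{-1}$, and for $q>0$ let $t_q$ be the unique positive solution of $\N(t)=qt$.

For $\alpha>1$, let $\Pa$ be the class of triples $(\Pb,\Lambda,\varphi)$ with $\lambda_i\le i^{-\alpha}$ for all $i$. A constant factor in this condition can be removed by rescaling. The eigenvalues of the centered covariance operator interlace with the $\lambda_i$, so they have the same decay. On $\Pa$, comparison with an integral gives
\begin{equation}\label{eq:poly}
\N(t)\le\G(L/t)\lesssim t^{-1/\alpha},\qquad t_q\lesssim q^{-\alpha/(\alpha+1)},\qquad \tau_j(L)\lesssim j^{1-\alpha}.
\end{equation}

\subsection{The Hybrid Space}

Draw $Z_1,\ldots,Z_m\sim\Pb$ and $\omega_1,\ldots,\omega_r\sim\Lambda$, all independently, and set
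\[
V_{m,r}=\operatorname{span}\{k_{Z_1},\ldots,k_{Z_m},\varphi_{\omega_1},\ldots,\varphi_{\omega_r}\}.
\]
For $m,r\ge1$, let $\Phi_r(x)=r^{-1/2}(\varphi(x,\omega_j))_{j\le r}$ and $k_r(x,y)=\Phi_r(x)^\top\Phi_r(y)$. Write $L_r$ for the integral operator of $k_r$. Our estimators are built from
\begin{equation}\label{eq:def}
d=k-k_r,\qquad \Delta=L-L_r,\qquad D=\frac1m\sum_{i=1}^m d_{Z_i}\otimes d_{Z_i},\qquad M=L_r^2+D.
\end{equation}
The range of $M$ lies in $V_{m,r}$. Given the features, $D$ has mean $\Delta^2$.

\subsection{Hybrid Kernel PCA}\label{sec:algpca}

Let $\id f=f-\int f\,d\Pb$. For a representation $\Psi:\X\to\R^\ell$ with estimated mean $\bar\Psi$, define
\[
T(\Psi)=\E_{X\sim\Pb}\big\|\id(k_X-\E k_X)-\id\big[\Psi(\cdot)^\top(\Psi(X)-\bar\Psi)\big]\big\|^2 .
\]
When $\Psi$ lists the estimated eigenfunctions, this is the reconstruct-and-embed error of \citet{SS21}. Let $L_\Psi$ be the integral operator of $\Psi(x)^\top\Psi(y)$. Expanding the square gives
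\begin{equation}\label{eq:T}
T(\Psi)=\|\id(L-L_\Psi)\id\|_\HS^2+\big\|\id\big[\Psi^\top(\bar\Psi-\E\Psi(X))\big]\big\|^2 .
\end{equation}

Let $\Pb_n$ be the empirical measure of an i.i.d.\ sample $X_1,\ldots,X_n$. We regard $L^2(\Pb_n)$ as $\R^n$ with the normalized inner product $\langle\cdot,\cdot\rangle_n$. A hat on $L$, $L_r$, $\Delta$, $D$ or $M$ means that $\Pb$ is replaced by $\Pb_n$. Hybrid empirical KPCA (HY-EKPCA) has three steps. Its landmarks are drawn uniformly with replacement from the sample, and all draws can be made in advance.

\smallskip\noindent\emph{Step 1 (directions).} Draw $m$ landmarks $Z_p$ and $r$ features. Let $w_1,\ldots,w_\ell$ be leading orthonormal eigenvectors of $\wh M$, in decreasing order of eigenvalue.

\smallskip\noindent\emph{Step 2 (coefficients).} Draw $r$ new features, with error kernel $d'=k-k_r'$, and two new sets of $m$ landmarks, $Z'_p$ and $Z''_p$. Let $\sum_pa_p(y)k_{Z'_p}$ be the $\Hk$-projection of $k_y$ onto $\operatorname{span}\{k_{Z'_p}\}$, and put
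\[
e(x,y)=d'(x,y)-\sum_{p=1}^ma_p(y)\,d'(x,Z'_p).
\]
Define a symmetric $\ell\times\ell$ matrix by setting, for $i\le j$,
\begin{equation}\label{eq:core}
\wh B_{ij}=\iint w_i(x)\,(k-e)(x,y)\,w_j(y)\,d\Pb_n(x)\,d\Pb_n(y)+\frac1m\sum_{p=1}^m w_i(Z''_p)\,\langle e(Z''_p,\cdot),w_j\rangle_n .
\end{equation}

\noindent\emph{Step 3 (extension).} With the draws of Step 1, let $h(x,y)=k_r(x,y)+\frac\ell m\sum_pd(x,Z_p)d(y,Z_p)$, with RKHS $\Hk_h$. Put $\eta=(\log n)/n$, and let $Ry$ minimize $\|f-y\|_n^2+\eta\|f\|_{\Hk_h}^2$ over $f\in\Hk_h$. Return
\[
\Psi=(\wh B_+)^{1/2}(Rw_1,\ldots,Rw_\ell)^\top,
\]
where $\wh B_+$ is the positive part of $\wh B$. Let $\bar\Psi$ be the average of $\Psi$ over $n$ held-out observations.

\smallskip
The kernel $k-e$ has rank at most $m+r$ and is given explicitly by the sampled functions. The procedure therefore takes $O(n(m+r))$ evaluations of $k$ or $\varphi$, and $O(n(m+r)^2)$ operations when $\ell\le r$. The coordinates of $\Psi$ lie in the span of the $m+r$ basis functions of Step 1.

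\subsection{Hybrid Ridge Regression}\label{sec:algreg}

Let $(X_a,Y_a)_{a\in[n]}$ be i.i.d.\ and independent of the basis, with $X_a\sim\Pb$, $|Y_a|\le1$ and $f^*(x)=\E[Y_1\mid X_1=x]$. Let $\wh C$ be the average of $\Phi_r\Phi_r^\top$ over $n$ further independent inputs. For $t>0$, define
\[
\psi(x)=\Big((\wh C+t)^{1/2}\Phi_r(x),\ m^{-1/2}\big(d(x,Z_i)\big)_{i\le m}\Big)\in\R^{r+m}.
\]
Let $v_a$ minimize $\sum_{b<a}(v^\top\psi(X_b)-Y_b)^2+nt^2\|v\|_2^2$. The estimator is $\wh f=\clip(v_J^\top\psi)$, with $J$ uniform on $[n]$ and independent of everything else. It takes $O(n(m+r)^2)$ operations when $m,r\le n$.

\section{Computational vs.\ Statistical Trade-off: Main Results}

\subsection{Approximation error}\label{sec:approx}

The first result is the product law. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:span}
Let $m,r\ge0$ and $q=(m+1)(r+1)$. For every $s\in(0,1]$ and $g\in\lp$,
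\[
\E\dist^2(L^sg,V_{m,r})\le(32\,t_q)^{2s}\|g\|^2 .
\]
In particular, $\E\dist^2(f,V_{m,r})\le32\,t_q\|f\|_\Hk^2$ for every $f\in\Hk$.
\end{theorem}

\begin{corollary}[Polynomial decay]\label{cor:span}
For all $m,r\ge0$,
\[
\sup_{\Pa}\ \sup_{\|f\|_\Hk\le1}\E\dist^2(f,V_{m,r})\asymp\rho(m,r):=\min\Big\{\frac1{m+1},\ \frac1{r+1},\ \big[(m+1)(r+1)\big]^{-\frac{\alpha}{\alpha+1}}\Big\}.
\]
\end{corollary}

\begin{remark}
\emph{(i)} A budget of $p$ basis functions gives error $p^{-1}$ if it is spent on one scheme, and $p^{-2\alpha/(\alpha+1)}$ if it is split equally.

\emph{(ii)} The gap already occurs for one fixed distribution and one translation-invariant kernel with Fourier features. On $[0,1)\times\{1,2,\ldots\}$, let $x$ be uniform and independent of a cluster label $a$, which has probability $2^{-a}$. Use the features $\cos(2\pi\nu x+\zeta a+\xi)$, where the frequency $\nu\ge1$ has probability $2^{-\nu}$ and $\zeta,\xi$ are independent and uniform on $[0,2\pi]$. The eigenfunctions are the sines and cosines of frequency $\nu$ on cluster $a$, with eigenvalue $2^{-\nu-a-2}$. Such a function is orthogonal to $V_{m,0}$ if its cluster is missed, and to $V_{0,r}$ if its frequency is missed. The two schemes alone thus have errors of order at least $1/m$ and $1/r$. Since $\N(t)=O(\log^2(1/t))$, their union has error $O(\log^2(mr)/(mr))$.
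\end{remark}

Theorem~\ref{thm:span} does not by itself give an estimator. The dimension $m+r$ is usually much larger than $\N(t)$, so we must also know which directions of $V_{m,r}$ matter. The operator $M$ in \eqref{eq:def} identifies them.

\begin{theorem}\label{thm:op}
There is an absolute constant $C_0$ such that the following hold for $m,r\ge1$, $0<t\le1$ and $0<\delta<1$.
\begin{itemize}
\item[(i)] If
\begin{equation}\label{eq:cond}
mr\ge C_0\,\frac{\N(t)+1}{t}\,\log^2\frac{2m}{t\delta},
\end{equation}
then, with probability at least $1-\delta$,
\begin{align}
\Delta^2&\preceq2D+t(L+L_r+t),\label{eq:a}\\
L^2&\preceq10(M+t^2),\label{eq:b}\\
L&\preceq3(L_r+D/t+t).\label{eq:c}
\end{align}
\item[(ii)] For all $m$ and $r$, $\ \E\,\G\big((M+tL_r)/t^2\big)\le6\,\G(L/t)$.
\end{itemize}
\end{theorem}

\begin{remark}
\emph{(i)} By \eqref{eq:c}, the explicit kernel
\[
k_r(x,y)+\frac1{tm}\sum_{i=1}^m(k-k_r)(x,Z_i)\,(k-k_r)(y,Z_i)
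\]
dominates $k$ above level $t$. By part (ii), its log-determinant complexity is at most a constant multiple of that of $k$, in expectation. Also by \eqref{eq:c}, the whole unit ball of $\Hk$ is simultaneously within squared distance $3t$ of $V_{m,r}$. Taking $\Pb$ to be an empirical measure gives these statements for Gram matrices.

\emph{(ii)} The reason uniform landmarks suffice is that the random feature error is incoherent even when $k$ is not. For \emph{every} point $x$, we have $\E\|(L+t)^{-1/2}d_x\|^2\le\N(t)/r$, whereas $\|(L+t)^{-1/2}k_x\|^2$ can be of order one. The usual requirement of $1/t$ landmarks is reduced by the factor $\N(t)/r$.
\end{remark}

\subsection{Reconstruction error in $\lp$-norm}\label{sec:pca}

An \emph{$(m,r)$-procedure} is any rule that returns a representation $\Psi$, of any dimension, with coordinates in $V_{m,r}$. It may use $\Pb$, the landmarks, the $m+r$ basis functions and auxiliary randomness, but has no other access to $k$ or $\Lambda$. Such a rule can simulate a sample containing its landmarks. Hence the definition covers Nystr\"om KPCA, random feature KPCA and, with parameters $(3m,2r)$, HY-EKPCA. Define
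\[
\beta=\max\Big\{\frac{\alpha+1}2,\ \frac{\alpha(2\alpha-1)}{3\alpha-2}\Big\}.
\]
The first term attains the maximum exactly when $\alpha\le2$, and $1<\beta<\alpha$ for every $\alpha>1$.

\begin{theorem}\label{thm:pca}
Let $\alpha>1$.
\begin{itemize}
\item[(i)] For each $\delta\in(0,1)$ there is $C=C(\alpha,\delta)$ with the following property. Suppose $m,r\le n/2$, $r\ge C\ell\log n$ and $mr\ge C\ell^{\alpha+1}\log^2n$. Then, for every member of $\Pa$, HY-EKPCA satisfies with probability at least $1-\delta$
\[
T(\Psi)\le C\Big(\ell^{1-2\alpha}+\frac{1}{m^{2-2/\alpha}\,r}+\frac{\log n}{n}\Big).
\]
\item[(ii)] Let $p\ge2^\alpha$ be an integer and $m,r\le p$. Every $(m,r)$-procedure satisfies
\[
\sup_{\Pa}\E\,T(\Psi)\gtrsim p^{-(2\alpha-1)/\beta}.
\]
If $m=0$ or $r=0$, the right side can be replaced by $p^{-(2\alpha-1)/\alpha}$.
\end{itemize}
\end{theorem}

\begin{corollary}[Polynomial decay]\label{cor:pca}
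Let $\ell=\lceil n^{\theta/\alpha}\rceil$ with $0<\theta<\frac\alpha{2\alpha-1}$. There is $C=C(\alpha,\delta)$ such that, on $\Pa$ and for large $n$, HY-EKPCA with $m=r=\lceil C\ell^\beta\log n\rceil$ satisfies
\[
T(\Psi)\le Cn^{-2\theta(1-\frac1{2\alpha})}
\]
with probability at least $1-\delta$. An $(m,r)$-procedure with expected error of this order on $\Pa$ needs $m+r\gtrsim\ell^\beta$. It needs $m+r\gtrsim\ell^\alpha$ if it uses only one scheme.
\end{corollary}

\begin{remark}
When $\lambda_i\asymp i^{-\alpha}$, this is the rate of population KPCA. The range of $\theta$ is the one in which \citet[Corollary 4.5]{SS21} obtain that rate. For example, at $\alpha=2$ the number of basis functions falls from $\ell^3$ for random features and $\ell^2$ for Nystr\"om to $\ell^{3/2}$.
\end{remark}

\subsection{Prediction error}\label{sec:reg}

\begin{theorem}\label{thm:reg}
Let $f^*=L^sg$ with $s\in(0,1]$. Suppose $\frac9n\log(2n^2)\le t\le1$ and \eqref{eq:cond} holds with $\delta=1/n$. Then the estimator of Section~\ref{sec:algreg} satisfies
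\[
\E\|\wh f-f^*\|^2\le20\,t^{2s}\|g\|^2+\frac{24\,\G(L/t)+2}{n}.
\]
\end{theorem}

\begin{corollary}[Polynomial decay]\label{cor:reg}
Consider $\Pa$ with $f^*=L^sg$, $s\in[\frac12,1]$ and $\|g\|\le1$.
\begin{itemize}
\item[(i)] Let $t=n^{-\frac\alpha{2s\alpha+1}}$ and $Cn^{\frac{\alpha+1}{4s\alpha+2}}\log n\le m=r\le n$, with $C=C(\alpha)$ large enough. For large $n$,
\[
\E\|\wh f-f^*\|^2\lesssim n^{-\frac{2s\alpha}{2s\alpha+1}}.
\]
In particular, $m=r=\lceil C\sqrt n\log n\rceil$ always suffices.
\item[(ii)] Any estimator in $V_{m,r}$, clipped or not, that attains this rate uniformly needs $m+r\gtrsim n^{\frac{\alpha+1}{4s\alpha+2}}$. It needs $m+r\gtrsim n^{\frac{\alpha}{2s\alpha+1}}$ if $m=0$ or $r=0$.
\end{itemize}
\end{corollary}

\begin{remark}
The rate in (i) is minimax \citep{CDV07}. For $s=\frac12$, the hybrid attains it with a direct solver in $O(n^2\log^2n)$ operations for every $\alpha$. The corresponding cost of either scheme alone approaches $n^3$ as $\alpha$ grows.
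\end{remark}

\section{Discussion}\label{sec:disc}

Under plain sampling, splitting the budget between landmarks and random features is polynomially better in the worst case than spending it on either. Accuracy $t$ then requires about $\sqrt{\N(t)/t}$ basis functions. This is the geometric mean of the $1/t$ needed by one scheme and the $\N(t)$ needed by leverage score sampling.

Leverage score sampling pays for its smaller basis with a larger pool of data. Any landmarks selected from $p$ observations span a subspace of $V_{p,0}$, so Corollary~\ref{cor:span} forces $p\gtrsim1/t$ however the selection is made. The hybrid basis is fixed after only $m$ observations.

Our optimality statements concern the number of basis functions, not running time, and hold in the worst case over $\Pa$. For a benign kernel and distribution, Nystr\"om alone may already be optimal. The KPCA lower bound for $\alpha>2$ uses the restriction that the kernel is seen only through the sampled functions, whereas the other lower bounds concern the span itself. Finally, Theorem~\ref{thm:op} gives one-sided domination with control of complexity. We do not know whether a two-sided spectral approximation of $L+t$ can be computed under \eqref{eq:cond}.

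\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:span}}

\emph{A product estimate.} Fix $g\in\lp$ and define
\[
\epsilon(\omega)=\langle g,\varphi_\omega\rangle-\frac1{m+1}\sum_{i=1}^mg(Z_i)\varphi(Z_i,\omega),\qquad
\xi=\int\epsilon(\omega)\varphi_\omega\,d\Lambda(\omega)-\frac1{r+1}\sum_{j=1}^r\epsilon(\omega_j)\varphi_{\omega_j}.
\]
The integral equals $Lg-\frac1{m+1}\sum_ig(Z_i)k_{Z_i}$, so $Lg-\xi\in V_{m,r}$. Since $|\varphi|\le1$, Lemma~\ref{lem:mc} gives $\E\epsilon(\omega)^2\le\|g\|^2/(m+1)$ for every $\omega$. Applying that lemma again, conditionally on the landmarks, gives for every $u\in\lp$
\[
\E\langle u,\xi\rangle^2\le\frac1{r+1}\int\E\epsilon(\omega)^2\,\langle u,\varphi_\omega\rangle^2\,d\Lambda(\omega).
\]
Therefore
\begin{equation}\label{eq:prod}
\E\,\xi\otimes\xi\preceq\frac{\|g\|^2}{(m+1)(r+1)}\,L .
\end{equation}

\emph{Recursion.} Let $\Pi_{m,r}$ be the orthogonal projector onto $V_{m,r}$. Put $Q_{m,r}=\E(I-\Pi_{m,r})$ and
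\[
a(m,r)^2=\|LQ_{m,r}L\|_\op=\sup_{\|g\|\le1}\E\dist^2(Lg,V_{m,r}).
\]
We prove $a(m,r)\le32t_q$ by induction on $m+r$. For $m=r=0$ we have $a(0,0)=\lambda_1\le2t_1$, because $\N(\lambda_1/2)\ge\frac23\ge\lambda_1/2$.

Otherwise, split the landmarks and features into two independent batches. The first has sizes $m'=\lfloor m/2\rfloor$ and $r'=\lfloor r/2\rfloor$, and the second contains the rest. For both batches, the product corresponding to $q$ is at least $q/4$. Since $\N(4t_q)\le\N(t_q)=(q/4)(4t_q)$, we have $t_{q/4}\le4t_q$. The induction hypothesis thus gives $a':=a(m',r')\le128t_q$.

Construct $\xi$ from the second batch. Then $\dist(Lg,V_{m,r})\le\|(I-\Pi_{m',r'})\xi\|$. By independence and \eqref{eq:prod},
\[
a(m,r)^2\le\frac4q\tr(Q_{m',r'}L).
\]
In an eigenbasis of $L$, the $i$th diagonal entry of $Q_{m',r'}$ is at most $\min\{1,a'^2/\lambda_i^2\}$. Hence
\[
\tr(Q_{m',r'}L)\le\sum_i\min\{\lambda_i,a'\}\le128\sum_i\min\{\lambda_i,t_q\}\le256\,t_q\N(t_q)=256\,q\,t_q^2 .
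\]
This gives $a(m,r)^2\le1024\,t_q^2$ and closes the induction.

\emph{Interpolation.} Write $Q=Q_{m,r}$. As $0\preceq Q\preceq I$, we have $Q\preceq Q^s$. By Lemma~\ref{lem:spec}(iv),
\[
\E\dist^2(L^sg,V_{m,r})\le\|Q^{s/2}L^s\|_\op^2\|g\|^2\le\|Q^{1/2}L\|_\op^{2s}\|g\|^2\le(32t_q)^{2s}\|g\|^2 .
\]

\subsection{Proof of Corollary \ref{cor:span}}\label{sec:had}

\emph{Upper Bound:} The third term of $\rho$ comes from Theorem~\ref{thm:span} and \eqref{eq:poly}. For the other two, let $\|f\|_\Hk\le1$. We can write $f=\int v(\omega)\varphi_\omega\,d\Lambda$ with $\int v^2d\Lambda\le1$, so Lemma~\ref{lem:mc} gives $\E\dist^2(f,V_{0,r})\le1/(r+1)$.

Next let $f_i$ be the $\Hk$-projection of $f$ onto the span of the first $i$ landmark functions, and draw one extra landmark $Z_{m+1}$. Since $f_{i+1}$ interpolates $f$ at $Z_{i+1}$, we have $|(f-f_i)(Z_{i+1})|\le\|f_{i+1}-f_i\|_\Hk$. These increments are orthogonal in $\Hk$, so $\sum_{i=0}^m\E\|f-f_i\|^2\le1$. Each term is at least $\E\dist^2(f,V_{m,0})$, which is therefore at most $1/(m+1)$.

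\smallskip\noindent\emph{Lower Bound:} Take integers $a>m$ and $b>r$, and a power of two $j$ with
\begin{equation}\label{eq:j}
j\le\min\{a,\ b,\ (ab)^{1/(\alpha+1)}\}.
\end{equation}
Let $\X=\Omega=\{0,1,\ldots,j\}$. Give each nonzero point mass $1/(8a)$ under $\Pb$ and $1/(8b)$ under $\Lambda$. Let $\varphi$ be a Hadamard matrix on $[j]\times[j]$, and zero elsewhere. Then $k(x,y)=\frac j{8b}\mathbf 1\{x=y\ne0\}$. Thus $L$ is $\mu$ times the projector onto the $j$-dimensional space of functions vanishing at $0$, where
\[
\mu=\frac j{64ab}\le j^{-\alpha}.
\]
This \emph{Hadamard instance} belongs to $\Pa$. Only nonzero draws contribute to $V_{m,r}$, so
\begin{equation}\label{eq:dim}
\E\dim V_{m,r}\le\frac{mj}{8a}+\frac{rj}{8b}\le\frac j4 .
\end{equation}
Averaging over an orthonormal basis of the range of $L$, we find a nonrandom unit vector $g$ in that range such that
\begin{equation}\label{eq:low}
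\E\dist^2(L^sg,V_{m,r})\ge\tfrac34\mu^{2s}\qquad\text{for all }s>0.
\end{equation}
For $a=m+1$, $b=r+1$ and the largest admissible $j$, we have $\mu\ge\rho(m,r)/128$. Taking $s=\frac12$ completes the proof.

\subsection{Proof of Theorem \ref{thm:op}}

$(i)$ Put
\[
N=\N(t)+1,\qquad v=\log\frac{100}{t^2\delta},\qquad G=(L+t)^{-1/2},\qquad \Gamma=L+L_r+t .
\]
Let $\Lambda_r$ be the empirical measure of the features, so that $d_x=\int\varphi(x,\omega)\varphi_\omega\,d(\Lambda-\Lambda_r)(\omega)$. Write $d_x=d_x^1+d_x^0$ for the parts of this integral over
\[
\Omega_1=\{\omega:\|G\varphi_\omega\|^2>r/v\}
\]
and over its complement.

\emph{Features in $\Omega_1$.} Since $\int\|G\varphi_\omega\|^2d\Lambda=\N(t)$, we have $\Lambda(\Omega_1)\le Nv/r$. By the Chernoff bound, $\Lambda_r(\Omega_1)\le6Nv/r$ except with probability $2^{-6Nv}\le\delta/3$. On this event, Cauchy--Schwarz and $|\varphi|\le1$ give, for all $x$ and $u$,
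\[
|\langle u,d^1_x\rangle|\le\sqrt{\Lambda(\Omega_1)\langle u,Lu\rangle}+\sqrt{\Lambda_r(\Omega_1)\langle u,L_ru\rangle}\le4\sqrt{Nv/r}\,\langle u,\Gamma u\rangle^{1/2}.
\]

\emph{The other features.} For each fixed $x$, Lemma~\ref{lem:pin} shows that with probability at least $1-2e^{-v}$,
\[
\|Gd_x^0\|\le2\sqrt{v/r}+\sqrt{2Nv/r}\le4\sqrt{Nv/r}.
\]
Let $\X_0=\{x:\|Gd_x^0\|\le4\sqrt{Nv/r}\}$, which depends only on the features. By Fubini's theorem and Markov's inequality, $\Pb(\X_0^c)\le t^2/8$ except with probability $\delta/3$. On the two events so far, using $\Gamma\succeq L+t$ and $\|d_x\|\le2$,
\[
\sup_{x\in\X_0}\|\Gamma^{-1/2}d_x\|^2\le\frac{64Nv}r,\qquad\int_{\X_0^c}d_x\otimes d_x\,d\Pb(x)\preceq\frac{t^2}2I\preceq\frac t2\Gamma .
\]

\emph{The landmarks.} Condition on the features and apply Lemma~\ref{lem:cov} to $\Gamma^{-1/2}d_{Z_i}\mathbf 1\{Z_i\in\X_0\}$. Except with probability $\delta/3$,
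\[
\int_{\X_0}d_x\otimes d_x\,d\Pb(x)\preceq2D+\frac{18\cdot64\,Nv\log(6m/\delta)}{mr}\,\Gamma\preceq2D+\frac t2\Gamma,
\]
where the last step is \eqref{eq:cond} with $C_0$ large enough. The two integrals sum to $\Delta^2$, which proves \eqref{eq:a}.

For \eqref{eq:b}, start from $L^2\preceq2L_r^2+2\Delta^2$. Insert \eqref{eq:a}, and use $2tL\preceq\frac12L^2+2t^2$ and $2tL_r\preceq L_r^2+t^2$. This gives $\frac12L^2\preceq3L_r^2+4D+5t^2$, as required. For \eqref{eq:c}, rearrange
\[
L-L_r=\Delta\preceq\frac{\Delta^2}{2t}+\frac t2\preceq\frac Dt+\frac{L+L_r}2+t .
\]

\noindent$(ii)$ We use Lemma~\ref{lem:spec}(ii) and the inequality $1+x+x^2\le(1+x)^2$ for $x\ge0$. Since $\E L_r=L$,
\[
\E\,\G\big((L_r^2+tL_r)/t^2\big)\le2\,\E\,\G(L_r/t)\le2\,\G(L/t).
\]
Because $-L_r\preceq\Delta\preceq L$, the ordered eigenvalues of the positive and negative parts of $\Delta$ are bounded by those of $L$ and $L_r$ respectively. Hence
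\[
\E\,\G(D/t^2)\le\E\,\G(\Delta^2/t^2)\le2\,\G(L/t)+2\,\E\,\G(L_r/t)\le4\,\G(L/t).
\]
Subadditivity of $\G$ finishes the proof.

\subsection{Proof of Theorem \ref{thm:pca}}

$(i)$ In this part, constants may also depend on $\delta$. We intersect a bounded number of events, each of whose failure probabilities can be made a small fraction of $\delta$ by enlarging the constants. Set $t=\ell^{-\alpha}$.

The nonzero eigenvalues of $\wh L$ are those of $\frac1n\sum_ak_{X_a}\otimes k_{X_a}$ on $\Hk$, whose mean has nonzero eigenvalues $\lambda_i$. Given the sample, $\wh L_r$ has mean $\wh L$. Lemma~\ref{lem:spec}(i)--(ii) and \eqref{eq:poly} therefore give $\E\tr\wh L(\wh L+t)^{-1}\lesssim\ell$ and
\begin{equation}\label{eq:tails}
\E\tau_j(\wh L)+\E\tau_j(\wh L_r)+\E\tau_{2j}(\wh\Delta)\lesssim j^{1-\alpha}\qquad(j\ge1).
\end{equation}
By Markov's inequality and the hypothesis on $mr$, Theorem~\ref{thm:op} applies to $\Pb_n$ with the required probability. Let $\mathcal E$ be the event that \eqref{eq:a} and \eqref{eq:b} hold for the hatted operators. It depends only on the sample and the draws of Step 1.

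\smallskip\emph{Directions.} Given the sample and the features, $\wh M$ has mean $\wh L_r^2+\wh\Delta^2$. By Lemma~\ref{lem:spec}(i)--(ii), the conditional mean of $\sigma_{16j}(\wh M)$ is at most
\[
\frac{\tau_{8j}(\wh L_r^2+\wh\Delta^2)}{8j}\le\frac{\tau_{4j}(\wh L_r^2)+\tau_{4j}(\wh\Delta^2)}{8j}\le\frac{\tau_{2j}(\wh L_r)^2+\tau_{2j}(\wh\Delta)^2}{16j^2}.
\]
Take square roots and use Jensen's inequality and \eqref{eq:tails}. Together with $\|\wh M\|_\op\le5$, this gives $\E\,\sigma_i(\wh M)^{1/2}\lesssim i^{-\alpha}$ for all $i\ge1$.

Let $\Pi_i$ project onto $\operatorname{span}\{w_1,\ldots,w_i\}$. On $\mathcal E$, inequality \eqref{eq:b} implies
\[
\|(I-\Pi_{i-1})\wh L\|_\op^2\le10\big(\sigma_i(\wh M)+t^2\big)\qquad(i\le\ell+1).
\]
Lemma~\ref{lem:spec}(iii) and \eqref{eq:tails} now yield, for $i\le\ell$,
\begin{equation}\label{eq:flag}
\E\big[\mathbf 1_{\mathcal E}\tr((I-\Pi_{i-1})\wh L)\big]\lesssim i^{1-\alpha},\qquad
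\E\big[\mathbf 1_{\mathcal E}\|(I-\Pi_\ell)\wh L\|_\HS\big]\lesssim\ell^{1/2-\alpha}.
\end{equation}

\smallskip\emph{Coefficients.} Let $P'$ be the projector in $\Hk$ onto $\operatorname{span}\{k_{Z'_p}\}$, and put
\[
\chi_\omega(y)=\varphi(y,\omega)-\sum_pa_p(y)\varphi(Z'_p,\omega),\qquad W=\int\chi_\omega\otimes\chi_\omega\,d\Lambda\quad\text{on }L^2(\Pb_n).
\]
The kernel of $W$ is $\langle k_x,(I-P')k_y\rangle_\Hk$, so $0\preceq W\preceq\wh L$.

Let $(\wh\lambda_i,\wh\phi_i)$ be the nonzero eigenpairs of $\frac1n\sum_ak_{X_a}\otimes k_{X_a}$. Then $\tr W=\sum_i\wh\lambda_i\|(I-P')\wh\phi_i\|_\Hk^2$. Given the sample, $\wh\phi_i$ is the mean of $\wh\lambda_i^{-1}\wh\phi_i(Z'_1)k_{Z'_1}$, whose second moment is at most $1/\wh\lambda_i$. By Lemma~\ref{lem:mc} and \eqref{eq:tails}, with $j=\lceil m^{1/\alpha}\rceil$,
\begin{equation}\label{eq:W}
\E\tr W\le\E\sum_i\min\{\wh\lambda_i,1/m\}\le j/m+\E\tau_j(\wh L)\lesssim m^{1/\alpha-1}.
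\end{equation}

Put $B_{ij}=\langle w_i,\wh Lw_j\rangle_n$. Given all draws except the $Z''_p$, the entry \eqref{eq:core} is unbiased for $B_{ij}$. Summing the variances over $j\ge i$, the conditional mean of $\|\wh B-B\|_\HS^2$ is at most
\[
\frac2m\sum_{i=1}^\ell\int w_i(x)^2\,\|(I-\Pi_{i-1})e(x,\cdot)\|_n^2\,d\Pb_n(x).
\]
Now $e(x,\cdot)=\int\varphi(x,\omega)\chi_\omega\,d(\Lambda-\Lambda'_r)$, where $\Lambda_r'$ is the empirical measure of the new features. For every $x$, the mean of $\|(I-\Pi_{i-1})e(x,\cdot)\|_n^2$ over these features is thus at most $\tr((I-\Pi_{i-1})W)/r$. Since $\|w_i\|_n=1$, \eqref{eq:flag} and \eqref{eq:W} give
\[
\E\big[\mathbf 1_{\mathcal E}\|\wh B-B\|_\HS^2\big]\lesssim\frac1{mr}\sum_{i=1}^\ell\min\{m^{1/\alpha-1},i^{1-\alpha}\}.
\]
For $\alpha>2$ the sum is $\lesssim m^{2/\alpha-1}$. For $\alpha\le2$ it is $\lesssim\ell^{2-\alpha}\log n$, and the hypothesis on $mr$ makes the right side $\lesssim\ell^{1-2\alpha}$.

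Let $\widetilde L=\sum_{i,j}(\wh B_+)_{ij}\,w_i\otimes w_j$. Since $B\succeq0$, taking the positive part does not increase the Hilbert--Schmidt distance to $B$. Also $\|\wh L-\Pi_\ell\wh L\Pi_\ell\|_\HS\le2\|(I-\Pi_\ell)\wh L\|_\HS$. By Markov's inequality, with the required probability,
\begin{equation}\label{eq:in}
\|\wh L-\widetilde L\|_\HS^2\lesssim\ell^{1-2\alpha}+m^{2/\alpha-2}r^{-1}.
\end{equation}

\smallskip\emph{Extension.} Let $\mathcal F=\Hk\oplus\Hk_h$, and let $\mathsf P$ project onto its first summand. Let $\iota:\mathcal F\to\lp$ and $S:\mathcal F\to L^2(\Pb_n)$ both send $(f_1,f_2)$ to $f_1+f_2$. Then $L=\iota\mathsf P\iota^*$ and $\wh L=S\mathsf PS^*$. We claim that, with the required probability,
\begin{equation}\label{eq:transfer}
\iota^*\iota\preceq C'(S^*S+\eta).
\end{equation}
Let $\X_1=\{x:\max_pd(x,Z_p)^2\le1/\ell\}$. The vector $(k_x,h_x)\in\mathcal F$ has squared norm at most $3$ on $\X_1$, and at most $2+4\ell$ everywhere. The features are independent of the landmarks, so Hoeffding's inequality gives $\E\,\Pb(\X_1^c)\le2me^{-r/(2\ell)}$. As $r\ge C\ell\log n$, Markov's inequality shows that $\X_1^c$ contributes $\lesssim1/n$ to $\iota^*\iota$ in operator norm. Now condition on the features and on the indices and values of the landmarks of Step 1. At least $n/2$ sample points remain i.i.d.\ from $\Pb$. Lemma~\ref{lem:cov}, applied to $(k_x,h_x)\mathbf 1\{x\in\X_1\}$ at these points, proves \eqref{eq:transfer}.

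View $R$ as a map into the second summand of $\mathcal F$, so that $L_\Psi=\iota R\widetilde LR^*\iota^*$. Put $Q=\eta(\wh L_r+\ell\wh D+\eta)^{-1}$. The normal equations of ridge regression give
\begin{equation}\label{eq:ridge}
I-SR=Q,\qquad Q^2+\eta R^*R=Q,\qquad R^*(S^*S+\eta)R=I-Q.
\end{equation}
In particular, $\|\iota R\|_\op\lesssim1$ by \eqref{eq:transfer}. Set $U=\iota(I-RS)\mathsf P$. Since $\|\iota\mathsf P\|_\HS\le1$ and $\|S\mathsf P\|_\HS\le1$, we have $\|U\|_\HS\lesssim1$. Moreover,
\[
L-\iota R\wh LR^*\iota^*=U\iota^*+\iota R\,(US^*)^*,\qquad US^*=\iota(\mathsf PS^*-R\wh L).
\]
Using \eqref{eq:transfer} twice, and then \eqref{eq:ridge},
\[
\|U\iota^*\|_\HS^2\lesssim\|US^*\|_\HS^2+\eta,\qquad
\|US^*\|_\HS^2\lesssim\|Q\wh L\|_\HS^2+\eta\|R\wh L\|_\HS^2+\eta=\|Q^{1/2}\wh L\|_\HS^2+\eta .
\]
Consequently,
\begin{equation}\label{eq:out}
\|L-L_\Psi\|_\HS^2\lesssim\|\wh L-\widetilde L\|_\HS^2+\|Q^{1/2}\wh L\|_\HS^2+\eta .
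\end{equation}

To bound the middle term, write $\wh L=\wh L_r+\wh\Delta$. The definition of $Q$ gives $Q^{1/2}(\wh L_r+\ell\wh D)Q^{1/2}\preceq\eta I$. Hence $\|Q^{1/2}\wh L_r\|_\HS^2\le\eta\tr\wh L_r\le\eta$. For $z=\|Q^{1/2}\wh\Delta\|_\op$, inequality \eqref{eq:a} gives
\[
z^2\le2\eta/\ell+t(2\eta+z+t).
\]
As $t\le1/\ell$, it follows that $z^2\lesssim\eta/\ell+t^2$. By Lemma~\ref{lem:spec}(iii), \eqref{eq:tails} and Markov's inequality,
\[
\|Q^{1/2}\wh\Delta\|_\HS^2\le4\ell z^2+\tau_{2\ell}(\wh\Delta)^2/(2\ell)\lesssim\eta+\ell^{1-2\alpha}.
\]
With \eqref{eq:in} and \eqref{eq:out}, this bounds the first term of \eqref{eq:T} as claimed. The second term has mean $\|\id L_\Psi\id\|_\HS^2/n\lesssim1/n$ over the held-out sample. A last application of Markov's inequality proves (i).

\medskip\noindent$(ii)$ In both constructions below, $\Pb(\{0\})\ge\frac78$ and all basis functions vanish at $0$. A function $f$ with $f(0)=0$ satisfies $\|\id f\|^2\ge\frac78\|f\|^2$, by Cauchy--Schwarz. Applying this in each variable, \eqref{eq:T} gives $T(\Psi)\ge\frac34\|L-L_\Psi\|_\HS^2$.

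\smallskip\emph{Missing directions.} In the Hadamard instance of Section~\ref{sec:had}, $L_\Psi$ has rank at most $\dim V_{m,r}$. By the Eckart--Young theorem and \eqref{eq:dim},
\[
\E\|L-L_\Psi\|_\HS^2\ge\tfrac34j\mu^2\asymp j^3/(ab)^2 .
\]
Taking $a=b=p+1$ and the largest $j$ allowed by \eqref{eq:j} gives the lower bound $p^{-2(2\alpha-1)/(\alpha+1)}$. If $r=0$, take instead $a=p+1$ and $b=j$, with $j$ the largest power of two not exceeding $a^{1/\alpha}$. This gives $p^{-(2\alpha-1)/\alpha}$. The case $m=0$ is symmetric.

\smallskip\emph{Unknown coefficients.} It remains to prove the lower bound $p^{2/\alpha-3}$, for which we use Assouad's method. Let $j=\lfloor p^{1/\alpha}\rfloor\ge2$ and $\X=\{0,\ldots,j\}$, with mass $1/(8p)$ at each nonzero point. Consider symmetric $j\times j$ matrices $\Xi$ with zero diagonal and off-diagonal entries $\pm1$. By the standard bound for random sign matrices, there is an absolute $C_1$ such that $\mathcal S_0=\{\Xi:\|\Xi\|_\op\le C_1\sqrt j\}$ contains at least half of them. Let $\mathcal S=\{\Xi:\|\Xi\|_\op\le C_1\sqrt j+2\}$. Put $\varepsilon=c/\sqrt p$, where the absolute constant $c$ is small enough that $\varepsilon\|\Xi\|_\op\le\frac12$ on $\mathcal S$.

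For $\Xi\in\mathcal S$, let $\Lambda_\Xi$ be the centered Gaussian law on $\R^j$ with covariance $I+\varepsilon\Xi$. Let $\varphi(x,\omega)$ be the sign of the $x$th coordinate of $\omega$ for $x\ne0$, and let $\varphi(0,\omega)=0$. On $[j]^2$ the kernel matrix is $I+\varepsilon'\Xi$, where $\varepsilon'=\frac2\pi\arcsin\varepsilon\in[\frac2\pi\varepsilon,\varepsilon]$. The $j$ nonzero eigenvalues of $L$ are at most $3/(16p)\le j^{-\alpha}$, so the instance belongs to $\Pa$.

Suppose $\Xi,\Xi'\in\mathcal S$ differ only at the pair $\{x,y\}$. The two covariances have spectra in $[\frac12,\frac32]$ and squared Frobenius distance $8\varepsilon^2$. Their Kullback--Leibler divergence is therefore $O(\varepsilon^2)$. For small $c$, Pinsker's inequality shows that the laws of $r\le p$ features are within total variation $\frac12$. Independently, with probability at least $\frac34$, no landmark equals $x$ or $y$. In that case the landmark functions coincide in the two instances. The two laws of the observations thus have common mass at least $\frac38$. Hence the two mean squared errors of $\Psi(x)^\top\Psi(y)$, as an estimate of $k(x,y)=\pm\varepsilon'$, sum to at least $\frac34\varepsilon'^2$.

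Flipping one pair maps $\mathcal S_0$ into $\mathcal S$. So for each $\{x,y\}$, the set $\mathcal S$ contains at least $|\mathcal S|/4$ disjoint couples $\{\Xi,\Xi'\}$ of this kind. Average over $\mathcal S$ and sum over $x\ne y$ with weights $(8p)^{-2}$. For some $\Xi$ we obtain
\[
\E\|L-L_\Psi\|_\HS^2\gtrsim j^2\varepsilon^2/p^2\asymp p^{2/\alpha-3}.
\]
Since $(2\alpha-1)/\beta=\min\{\frac{2(2\alpha-1)}{\alpha+1},\,3-\frac2\alpha\}$, this proves (ii).

\subsection{Proof of Corollary \ref{cor:pca}}

Because $\frac{\alpha+1}2\le\beta<\alpha$ and $\theta<1$, the hypotheses of Theorem~\ref{thm:pca}(i) hold for large $n$. The middle term of its bound is at most $\ell^{-\beta(3-2/\alpha)}\le\ell^{1-2\alpha}$. The last term is $o(\ell^{1-2\alpha})$ because $\theta<\frac\alpha{2\alpha-1}$. The necessity statements follow from Theorem~\ref{thm:pca}(ii).

\subsection{Proof of Theorem \ref{thm:reg}}

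Define $F:\R^r\to\lp$ by $Fv=v^\top\Phi_r$. Then $FF^*=L_r$, and $\wh C$ has conditional mean $F^*F$. The integral operator of $\psi(x)^\top\psi(y)$ is $M'=F(\wh C+t)F^*+D$.

Condition on $\psi$ and take expectations in Lemma~\ref{lem:online} with $\lambda=nt^2$. Each $v_a$ is independent of $(X_a,Y_a)$, and $\G$ is concave. After subtracting the risk of $f^*$, we get
\begin{align*}
\E\big[\|\wh f-f^*\|^2\,\big|\,\psi\big]&\le\min_v\big\{\|v^\top\psi-f^*\|^2+t^2\|v\|_2^2\big\}+\frac4n\G(M'/t^2)\\
&=t^2\langle f^*,(M'+t^2)^{-1}f^*\rangle+\frac4n\G(M'/t^2).
\end{align*}
Given the landmarks and features, $M'$ has mean $M+tL_r$. Concavity and Theorem~\ref{thm:op}(ii) therefore give $\E\,\G(M'/t^2)\le6\,\G(L/t)$.

By Lemma~\ref{lem:cov}, $F^*F\preceq2(\wh C+t)$ except with probability $1/n$. In that case $M=F(F^*F)F^*+D\preceq2M'$. Together with \eqref{eq:b}, this gives $L^2+t^2\preceq20(M'+t^2)$ except with probability $2/n$. The first term above is then at most
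\[
20\,t^2\langle g,L^{2s}(L^2+t^2)^{-1}g\rangle\le20\,t^{2s}\|g\|^2 .
\]
On the exceptional event it is at most $\|f^*\|^2\le1$. Taking expectations completes the proof.

\subsection{Proof of Corollary \ref{cor:reg}}

$(i)$ By \eqref{eq:poly}, $(\N(t)+1)/t\lesssim n^{\frac{\alpha+1}{2s\alpha+1}}$, so \eqref{eq:cond} holds. Also $t\ge n^{-\alpha/(\alpha+1)}\ge\frac9n\log(2n^2)$ for large $n$. Theorem~\ref{thm:reg} now gives the bound $t^{2s}+t^{-1/\alpha}/n$, up to a constant.

\smallskip\noindent$(ii)$ Use the Hadamard instance with $a=m+1$, $b=r+1$ and the largest admissible $j$. Take $g$ from \eqref{eq:low}, $f^*=L^sg$ and $Y=f^*(X)$. Since $|g|\le\sqrt{8a}$, we have $|f^*|\le\sqrt{8a\mu}<\frac12$. If clipping changes an element of $V_{m,r}$ at some point, that point alone contributes error at least $1/(32a)\ge\mu\ge\|f^*\|^2$. Clipped or not, the estimator thus has squared error at least $\dist^2(f^*,V_{m,r})$.

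By \eqref{eq:low}, attaining the rate forces $\rho(m,r)\lesssim n^{-\alpha/(2s\alpha+1)}$. Finally, $\rho(m,r)\ge(m+r+1)^{-2\alpha/(\alpha+1)}$ in general, and $\rho(m,r)=(m+r+1)^{-1}$ if $mr=0$.

\begin{thebibliography}{99}\small

\bibitem[Ailon and Chazelle(2009)]{AC09} Ailon, N. and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM Journal on Computing}, 39.

\bibitem[Alaoui and Mahoney(2015)]{AM15} Alaoui, A. and Mahoney, M. (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}.

\bibitem[Avron et al.(2017)]{A17} Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. \emph{ICML}.

\bibitem[Bach(2013)]{B13} Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}.

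\bibitem[Bach(2017)]{B17} Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18.

\bibitem[Caponnetto and De Vito(2007)]{CDV07} Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7.

\bibitem[Choromanski et al.(2022)]{C22} Choromanski, K., Chen, H., Lin, H., et al. (2022). Hybrid random features. \emph{ICLR}. arXiv:2110.04367.

\bibitem[Furuta(1989)]{F89} Furuta, T. (1989). Norm inequalities equivalent to L\"owner--Heinz theorem. \emph{Reviews in Mathematical Physics}, 1.

\bibitem[Gordon(1971)]{G71} Gordon, W. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM Journal on Numerical Analysis}, 8.

\bibitem[Gross(2011)]{G11} Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 57.

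\bibitem[Musco and Musco(2017)]{MM17} Musco, C. and Musco, C. (2017). Recursive sampling for the Nystr\"om method. \emph{NeurIPS}.

\bibitem[Rahimi and Recht(2007)]{RR07} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NeurIPS}.

\bibitem[Rudi et al.(2013)]{RCR13} Rudi, A., Canas, G., and Rosasco, L. (2013). On the sample complexity of subspace learning. \emph{NeurIPS}.

\bibitem[Rudi et al.(2015)]{RCR15} Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{NeurIPS}.

\bibitem[Rudi et al.(2018)]{RCCR18} Rudi, A., Calandriello, D., Carratino, L., and Rosasco, L. (2018). On fast leverage score sampling and optimal learning. \emph{NeurIPS}.

\bibitem[Rudi and Rosasco(2017)]{RR17} Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. \emph{NeurIPS}. arXiv:1602.04474.

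\bibitem[Sch\"olkopf et al.(1998)]{SSM98} Sch\"olkopf, B., Smola, A., and M\"uller, K.-R. (1998). Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Computation}, 10.

\bibitem[Smale and Zhou(2007)]{SZ07} Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26.

\bibitem[Sriperumbudur and Sterge(2022)]{SS22} Sriperumbudur, B. and Sterge, N. (2022). Approximate kernel PCA: Computational versus statistical trade-off. \emph{Annals of Statistics}, 50. arXiv:1706.06296.

\bibitem[Sterge and Sriperumbudur(2021)]{SS21} Sterge, N. and Sriperumbudur, B. (2021). Statistical optimality and computational efficiency of Nystr\"om kernel PCA. arXiv:2105.08875.

\bibitem[Sterge et al.(2020)]{SSRR20} Sterge, N., Sriperumbudur, B., Rosasco, L., and Rudi, A. (2020). Gain with no pain: Efficiency of kernel-PCA by Nystr\"om sampling. \emph{AISTATS}.

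\bibitem[Vovk(2001)]{V01} Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review}, 69.

\bibitem[Wang and Wang(2026)]{WW26} Wang, C. and Wang, Y. (2026). Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948.

\bibitem[Williams and Seeger(2001)]{WS01} Williams, C. and Seeger, M. (2001). Using the Nystr\"om method to speed up kernel machines. \emph{NeurIPS}.

\bibitem[Wilson et al.(2020)]{W20} Wilson, J., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. (2020). Efficiently sampling functions from Gaussian process posteriors. \emph{ICML}.

\bibitem[Yang et al.(2012)]{YLMJZ12} Yang, T., Li, Y.-F., Mahdavi, M., Jin, R., and Zhou, Z.-H. (2012). Nystr\"om method vs random Fourier features: A theoretical and empirical comparison. \emph{NeurIPS}.

\end{thebibliography}

\appendix
\section{Technical Results}

In the first three lemmas, $\zeta,\zeta_1,\ldots,\zeta_p$ are i.i.d.\ in a separable Hilbert space with norm $\|\cdot\|$.

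\begin{lemma}\label{lem:mc}
For every $p\ge0$, $\ \E\big\|\E\zeta-\frac1{p+1}\sum_{i=1}^p\zeta_i\big\|^2\le\E\|\zeta\|^2/(p+1)$.
\end{lemma}
\begin{proof}
The left side equals $(\|\E\zeta\|^2+p\,\E\|\zeta-\E\zeta\|^2)/(p+1)^2$.
\end{proof}

\begin{lemma}[\citealp{SZ07}, Lemma 2]\label{lem:pin}
If $\|\zeta\|\le b$ and $v>\log2$, then with probability at least $1-2e^{-v}$,
\[
\Big\|\frac1p\sum_{i=1}^p\zeta_i-\E\zeta\Big\|\le\frac{2bv}p+\sqrt{\frac{2v\,\E\|\zeta\|^2}p}.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
If $\|\zeta\|^2\le b$, then with probability at least $1-\delta$,
\[
\E\,\zeta\otimes\zeta\preceq\frac2p\sum_{i=1}^p\zeta_i\otimes\zeta_i+\frac{18b}p\log\frac{2p}\delta .
\]
\end{lemma}
\begin{proof}
Let $A$ and $\wh A$ be the second moment operator of a vector in the unit ball and its empirical version. By \citet[Lemma 3.6]{RCR13}, $A+u\preceq2(\wh A+u)$ with probability at least $1-\delta$ whenever $\frac9p\log\frac p\delta\le u\le\|A\|_\op$. Take $u=\frac9p\log\frac{2p}\delta$. If $u>\frac12$, our claim is trivial. Otherwise apply this result to $(b^{-1/2}\zeta,1)/\sqrt2$, for which $\|A\|_\op\ge\frac12$, and restrict to the first component.
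\end{proof}

\begin{lemma}[\citealp{V01}, Theorem 4]\label{lem:online}
Let $\psi_1,\ldots,\psi_n$ be Euclidean vectors, $y_1,\ldots,y_n\in[-1,1]$ and $\lambda>0$. Let $v_a$ minimize $\sum_{b<a}(v^\top\psi_b-y_b)^2+\lambda\|v\|_2^2$. Then, for every $v$,
\[
\sum_{a=1}^n\big(\clip(v_a^\top\psi_a)-y_a\big)^2\le\sum_{a=1}^n(v^\top\psi_a-y_a)^2+\lambda\|v\|_2^2+4\,\G\Big(\frac1\lambda\sum_{a=1}^n\psi_a\psi_a^\top\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:spec}
Let $A$ and $B$ be trace class in (i)--(iii), and let $i,j\ge1$.
\begin{itemize}
\item[(i)] $\tau_{i+j}(A+B)\le\tau_i(A)+\tau_j(B)$, $\ \sigma_{2j}(A)\le\tau_j(A)/j$, and $\tau_{2j}(A^*A)\le\tau_j(A)^2/j$.
\item[(ii)] On positive operators, $\tau_j$, $\G$ and $A\mapsto\tr A(A+t)^{-1}$ are concave, and $\G(A+B)\le\G(A)+\G(B)$.
\item[(iii)] If $\|Q\|_\op\le1$, then $|\tr QA|\le j\|QA\|_\op+\tau_j(A)$ and $\|QA\|_\HS^2\le2j\|QA\|_\op^2+\tau_j(A)^2/j$.
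\item[(iv)] For bounded $A,B\succeq0$ and $0<s\le1$, $\ \|A^sB^s\|_\op\le\|AB\|_\op^s$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (i) holds because $\tau_j(A)$ is the trace-norm distance from $A$ to the operators of rank at most $j$. The second follows from monotonicity of the singular values, and the third from $\tau_{2j}(A^*A)\le\sigma_{2j}(A)\tau_j(A)$.

In (ii), $\tau_j(A)$ is the infimum of the linear functionals $\tr((I-\Pi)A)$ over projectors $\Pi$ of rank at most $j$. The other two functionals are traces of concave functions. Subadditivity follows from $\det(I+A+B)=\det(I+A)\det(I+B^{1/2}(I+A)^{-1}B^{1/2})$.

Part (iii) follows from $\sigma_i(QA)\le\min\{\|QA\|_\op,\sigma_i(A)\}$ and (i). Part (iv) is the Cordes inequality \citep{F89}.
\end{proof}

\end{document}
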